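# On the Margins of Semi-Algebraic Proofs: Sharp Thresholds, and Resolution versus Sum-of-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathrm{viol}_{\mathcal C}$ count the falsified clauses of a CNF formula $\mathcal C$. A certificate that $\mathrm{viol}_{\mathcal C}-\varepsilon$ is non-negative refutes $\mathcal C$ with *margin* $\varepsilon>0$. We show that a slightly smaller margin can be worth more than polynomially many levels of Sum-of-Squares. For all large $d$ and every $\varepsilon\in[2^{-d},1]$, we give a 3-CNF of size $\mathrm{poly}(d)$ for which $\mathrm{viol}_{\mathcal C}-\varepsilon$ is a conical junta of degree 3, while $\mathrm{viol}_{\mathcal C}-(1+1/d)\varepsilon$ is not a sum of squares of degree-$d$ polynomials.

Our formulas are easy for Resolution. We deduce that Sum-of-Squares needs exponentially large coefficients to simulate Resolution in low degree or in small size, answering a question of Göös, Hollender, Jain, Maystre, Pires, Robere and Tao. We also obtain equally sharp thresholds between linear and semidefinite extended formulations of partial monotone functions. Finally, for some $\delta>0$, semidefinite formulations of the Generation function with margin at least $2^{-n^\delta}$ need size $2^{n^\delta}$, although this function has polynomial-size monotone circuits.

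## 1 Introduction

The Sherali-Adams and Sum-of-Squares hierarchies certify that a function on the boolean cube is non-negative. The first writes it as a *conical junta*, that is, a non-negative combination of conjunctions. The second writes it as a sum of squares. We denote by $\deg^+(F)$ the least degree of a conical junta equal to $F$. We denote by $\deg_{\rm sos}(F)$ the least $d$ such that $F$ is a sum of squares of polynomials of degree at most $d$. Conjunctions equal their own squares, so $\deg_{\rm sos}\le\deg^+$.

The matrix analogues of these measures are the non-negative rank $\mathrm{rank}^+$ and the positive semidefinite rank $\mathrm{rank}_{\rm psd}\le \mathrm{rank}^+$. They govern the sizes of linear and semidefinite extended formulations [3, 7].

### 1.1 Margins in Proofs and in Extended Formulations

Fleming, Göös, Grosser and Robere [4] showed that the Sherali-Adams degree of an unsatisfiable formula $\mathcal C$ is
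$$\min_{\varepsilon>0}\ \deg^+(\mathrm{viol}_{\mathcal C}-\varepsilon).$$
We call $\varepsilon$ the *margin*. Its reciprocal measures how large the coefficients of the refutation are.

The same parameter appears in circuit complexity. For a monotone function $f$, consider the matrix
$$S_f^+(x,y)=|\{i: x_i=1,\ y_i=0\}|,\qquad x\in f^{-1}(1),\ y\in f^{-1}(0).$$
A factorization of $S_f^+-\varepsilon$, where $\varepsilon$ is subtracted from every entry, gives a convex program that separates the 1-inputs from the 0-inputs with margin $\varepsilon$. Hrubeš [10] proved that a small monotone circuit for $f$ makes $\mathrm{rank}^+(S_f^+-\varepsilon)$ small for some $\varepsilon>0$.

This simulation of circuits uses exponentially small margins, and so does the simulation of Resolution by Sherali-Adams [2]. Fleming et al. asked what margin is really required. They proved that $\varepsilon=1$ does not suffice, either for conical juntas on pebbling formulas or for non-negative rank on the Generation function $\mathrm{GEN}_n$. Göös et al. [6] then showed that low-degree Sherali-Adams needs exponential coefficients to simulate Resolution, and asked whether Sum-of-Squares does too.

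This leaves two questions. Can squares make up for a larger margin? And which changes of margin matter?

### 1.2 Our Results

**Sharp Thresholds.** Our main theorem answers both questions. At every scale, a factor $1+o(1)$ in the margin can separate constant-degree Sherali-Adams from polynomial-degree Sum-of-Squares.

**Theorem 1.1.** *For all sufficiently large $d$ and every $\varepsilon\in[2^{-d},1]$, there is a 3-CNF $\mathcal C$ of size $d^{O(1)}$, with a Resolution refutation of linear size and width 3, such that*
$$\deg^+(\mathrm{viol}_{\mathcal C}-\varepsilon)\le3\qquad\text{and}\qquad \deg_{\rm sos}(\mathrm{viol}_{\mathcal C}-\varepsilon')>d\quad\text{for all }\varepsilon'\ge(1+1/d)\varepsilon .$$

**Resolution versus Sum-of-Squares.** A Sum-of-Squares refutation of $C_1\wedge C_2\wedge\cdots$ is an identity on the cube
$$\sum_i p_i\overline C_i+\sum_j q_j^2=-1,\tag{1}$$
where $\overline C_i$ indicates that $C_i$ is false. We call the $p_i$ the *multipliers*.

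**Theorem 1.2.** *For all $d\ge3$ and $T\ge1$, there is a pebbling 3-CNF $\mathrm{PEB}_G$ on $m=O(Td^{12})$ variables such that $\deg_{\rm sos}(\mathrm{viol}_{\mathrm{PEB}_G}-\varepsilon)>d$ for all $\varepsilon\ge2^{-T}$. If all $p_i,q_j$ in a refutation of $\mathrm{PEB}_G$ have degree at most $d-3$, then the absolute values of the coefficients of some multiplier sum to more than $2^T$.*

Margin $2^{-m}$ is achievable in degree 3. So for $d=m^{o(1)}$ the best margin for these formulas is $2^{-m^{1-o(1)}}$. After a change of formula, the degree restriction can be dropped.

**Theorem 1.3.** *For all sufficiently large $d$, there is a 6-CNF of size $d^{O(1)}$, with a Resolution refutation of size $d^{O(1)}$ and constant width, for which the following holds. If a Sum-of-Squares refutation has $s$ monomials, and the coefficients of its multipliers have absolute value at most $R\ge1$, then $sR\ge2^{d/2}$. Monomials may be arbitrary products of factors $z$, $1-z$ and $1-2z$, for variables $z$.*

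In particular, Sum-of-Squares with coefficients written in unary does not simulate Resolution, in either the $\{0,1\}$ or the $\pm1$ basis. Earlier coefficient lower bounds for Sum-of-Squares [9, 16, 20] concern systems of polynomial equations, rather than CNF formulas that are easy for Resolution.

**Separations for Extended Formulations.** The thresholds carry over to monotone computation.

**Theorem 1.4.** *For all sufficiently large $d$ and every $\varepsilon\in[2^{-d},1]$, there is a partial monotone function $f$ on $d^{O(1)}$ variables, with monotone circuits of size $d^{O(1)}$, such that*
$$\mathrm{rank}^+(S^+_f-\varepsilon)\le d^{O(1)}\qquad\text{and}\qquad\mathrm{rank}_{\rm psd}(S_f^+-\varepsilon')\ge2^{d/2}\quad\text{for all }\varepsilon'\ge(1+2/d)\varepsilon .$$

**Theorem 1.5.** *There is a $\delta>0$ such that, for all large $n$ and all $\varepsilon\in[2^{-n^\delta},1]$,*
$$\mathrm{rank}_{\rm psd}(S^+_{\mathrm{GEN}_n}-\varepsilon)\ge2^{n^\delta}.$$

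The separation in [4] is the corresponding bound for $\mathrm{rank}^+$ at $\varepsilon=1$. In recent related work, Part [17] proves quasi-polynomial non-negative rank bounds at inverse-polynomial margins. Sheshadri [23] proves exponential lower bounds for circuits of linear programs, charged by bit length, on the clique-colouring problem. Unlike our functions, that problem is already hard for monotone circuits.

**Techniques and Earlier Work.** The lower bounds of [4, 6] use random paths in a layered graph, and analyse a conical junta one conjunction at a time. This is unavailable for squares, whose terms can cancel. We keep their random paths, and the division into stages from [6], but construct a pseudo-expectation directly.

In our inputs, $k_t\ge1$ paths leave stage $t$. All low-degree statistics are polynomials in the $k_t$, so we can extrapolate them to impossible inputs in which the paths die out. An extrapolation may give a square a negative value. We show that the negative contributions from dying at one stage are paid for by the positive contributions from dying at the next, even though the latter has much smaller weight.

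Extrapolating in a counting parameter goes back to Grigoriev [8]. Our symmetry reduction follows [5, 18, 21]. Potechin [19] dominates a negative weight by positive ones in his lower bound for the ordering principle, and our use of Markov's inequality is that of Nisan and Szegedy [15]. The new ingredients are the formula and the charging between consecutive stages, which loses only a factor $1+o(1)$.

Lifting from Sum-of-Squares degree to psd rank is due to Lee, Raghavendra and Steurer [14], and exponential bounds for constraint satisfaction problems were obtained recently in [12, 24]. See [13] for the linear case. We claim no priority for exponential lifting. We need a version that tolerates exponentially small margins, and we include a short proof of one.

### 1.3 Paper Outline

Section 2 fixes definitions. Section 3 constructs the formulas and their certificates. Section 4 proves the degree lower bound, lifts it, and derives the five theorems.

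## 2 Preliminaries

### 2.1 Proof Systems

Resolution derives $C\vee D$ from $C\vee z$ and $D\vee\neg z$. The size of a refutation is its number of clauses, and its width is the largest number of literals in a clause. The number of monomials of a refutation (1) counts their occurrences in all the $p_i$ and $q_j$.

Let $G$ be a DAG with a unique source, which has a single outgoing edge $e_0$. The *successors* of an edge are the edges leaving its head. As in [4], the formula $\mathrm{PEB}_G$ has a variable $z_e$ for each edge. Its clauses are
$$z_{e_0},\qquad\text{and}\qquad \neg z_e\vee\bigvee_{e'\text{ a successor of }e}z_{e'}\quad\text{for each edge }e.$$
An edge is *active* if $z_e=1$.

We write $(a)_j=a(a-1)\cdots(a-j+1)$, with $(a)_0=1$.

### 2.2 Monotone Functions and Factorizations

A partial boolean function is monotone if it has a total monotone extension. The input of $\mathrm{GEN}_n$ is a set of triples in $[n]^3$. Point 1 is generated, and a triple $(i,j,k)$ generates $k$ once $i$ and $j$ are generated. The function accepts if $n$ is generated. It has polynomial-size monotone circuits [22].

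The psd rank of a matrix $S$ is the least $r$ such that $S(x,y)=\mathrm{tr}(A_xB_y)$ for real positive semidefinite $r\times r$ matrices $A_x,B_y$. Requiring them to be diagonal gives $\mathrm{rank}^+$. Both ranks are subadditive. Neither increases when rows or columns are deleted or repeated. A degree or rank is $\infty$ if no representation exists.

For $F:\{0,1\}^m\to\mathbb R$, the *pattern matrix* $F\circ\mathrm{IND}_\ell$ has rows $x\in[\ell]^m$, columns $y\in(\{0,1\}^\ell)^m$, and entries $F(y_x)$, where $y_x=(y_{1,x_1},\dots,y_{m,x_m})$.

## 3 Upper Bounds

### 3.1 The Funnel Formulas

Fix integers $d\ge2$ and $T\ge1$, and a real $0<\gamma\le1/8$. Set
$$M=\lceil2d^2/\gamma\rceil,\qquad b=\text{the least power of two}\ge M/\gamma,\qquad W=\lceil4dbM/\gamma\rceil,\qquad L=6d^2 .$$

We arrange *nodes* in layers. The top layer, called hub layer 0, is a single node. It is followed by $T$ *stages*. Stage $t$ consists of $L$ *lane layers* and then hub layer $t$, and each of these layers has $W$ nodes. A lane node has one *port*, and a hub in stages $1,\dots,T$ has $b$ ports. A *link* is a triple $(u,v,j)$, where $v$ lies in the layer after $u$ and $j$ is a port of $v$.

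We turn this into a DAG $G$ as follows.

- Each node $v$ becomes an edge $v^-\to v^+$, and each link becomes a vertex. The edge of the top node is $e_0$.
- For each node $u$ outside the last layer, add a binary tree directed away from $u^+$ whose leaves are the links $(u,\cdot,\cdot)$.
- For each port $(v,j)$, add a binary tree directed towards its root whose leaves are the links $(\cdot,v,j)$. If $v$ is a lane node, this root is $v^-$.
- If $v$ is a hub, the roots of its $b$ port trees are the leaves of a complete binary tree directed towards $v^-$. The $b-1$ inner vertices of this tree are called *merging*.

Every vertex meets at most three edges, and $G$ has $m=O(T(L+b)W^2)$ edges.

The *funnel formula* $\mathrm{FUN}_G$ consists of $\mathrm{PEB}_G$ together with a clause $\neg z_e\vee\neg z_{e'}$ for each pair of edges entering the same non-merging vertex. It says that active paths never end and can join only inside hubs.

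### 3.2 A Degree-3 Certificate

Each stage divides the number of active paths by at most $b$. This yields a certificate with margin $b^{-T}$.

**Lemma 3.1.** *$\mathrm{PEB}_G$ has a Resolution refutation of size $O(m)$ and width 3. Both $\mathrm{viol}_{\mathrm{FUN}_G}-b^{-T}$ and $\mathrm{viol}_{\mathrm{PEB}_G}-2^{-m}$ are conical juntas of degree 3 with $O(m)$ conjunctions.*

*Proof.* Resolution derives $\neg z_e$ for all edges, in reverse topological order.

For $\mathrm{FUN}_G$, let $\pi(e)=2^{-h}$, where $h$ is the number of merging vertices on a path from the head of $e$ to a sink. This does not depend on the path, and $\pi(e_0)=b^{-T}$. For a vertex $v$ other than the source, let $\mathrm{viol}_v$ count the falsified clauses in which an edge entering $v$ occurs negated. Define
$$J_v=\mathrm{viol}_v+\sum_{e\text{ leaving }v}\pi(e)z_e-\sum_{e\text{ entering }v}\pi(e)z_e .$$

We check that $J_v\ge0$. If no outgoing edge is active, each active incoming edge falsifies a clause and has weight at most 1. If an outgoing edge is active, its weight covers the incoming weight, unless $v$ is non-merging and has two active incoming edges. In that case the additional falsified clause covers the difference.

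The edge terms telescope, giving
$$\mathrm{viol}_{\mathrm{FUN}_G}-\pi(e_0)=(1-\pi(e_0))(1-z_{e_0})+\sum_vJ_v .$$
Each summand is a non-negative function of at most three variables, and hence a conical junta of degree at most 3.

For $\mathrm{PEB}_G$, instead let $h$ be the length of the longest path starting with $e$. An outgoing edge then weighs at least twice as much as each incoming edge, so again $J_v\ge0$. Moreover $\pi(e_0)\ge2^{-m}$. ∎

## 4 Lower Bounds

### 4.1 Sum-of-Squares Lower Bound for Funnels

We show that squares of degree-$d$ polynomials barely improve on Lemma 3.1. Put $\theta=(1-\gamma)^{-4}$.

**Theorem 4.1.** *Let $\mathcal C$ be $\mathrm{FUN}_G$ or $\mathrm{PEB}_G$, and let $\varepsilon>0$. If $\deg_{\rm sos}(\mathrm{viol}_{\mathcal C}-\varepsilon)\le d$, then $\varepsilon\le(\theta/b)^T$.*

**Random inputs.** Let $k=(k_1,\dots,k_T)\in[M]^T$ and put $k_0=1$. Let $N_i=k_t$ if layer $i$ is hub layer $t$, and let $N_i=bk_t$ if it is a lane layer of stage $t$. The random *configuration* $X(k)$ is obtained by the following independent choices.

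1. In each layer $i$, activate a uniformly random set of $N_i$ nodes.
2. For each pair of consecutive layers, choose a uniformly random injection from the active nodes of the upper layer to the ports of the active nodes of the lower layer.

These injections are bijections, except at the start of a stage. At the start of stage $t$, exactly $bk_t-k_{t-1}$ active nodes receive no link. We call them *fresh*.

We regard a configuration $\xi$ both as a graph on its active nodes and as the 0/1 vector $(\xi_{u,v,j})$ of its links. It defines an assignment $z(\xi)$, in which the path from $u^-$ to $v^+$ through each present link $(u,v,j)$ is active. The only falsified clauses are those of the edges $v^-\to v^+$ of the active nodes in the last layer. Thus
$$\mathrm{viol}_{\mathcal C}(z(\xi))=k_T.\tag{2}$$

Each $z_e(\xi)$ is a linear form in $\xi$ that does not depend on $k$. Indeed, an edge of an outgoing tree or a port tree is the sum of the links in its subtree. The edge of a node outside the last layer is the sum of its outgoing links. Every remaining edge belongs to a hub, and equals the sum of the links entering its first port, because active hubs have all ports filled.

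**Views.** Let $\Gamma$ be the group of layer-preserving permutations of the nodes. It permutes the link variables and preserves the distribution of $X(k)$. For a set $U$ of at most $2d$ nodes, let $\Gamma_U$ be the subgroup fixing each node of $U$.

Consider the layers within distance $d$ of a layer meeting $U$, and call their maximal intervals *windows*. There are at most $2d(2d+1)<L$ such layers, so each window contains at most one hub layer. Restrict $\xi$ to the windows and keep the connected components that meet $U$. The resulting graph is the *view* of $\xi$ from $U$. The nodes of $U$ outside the view are inactive.

In the following claims, $k$ ranges over $[M]^T$ and $\xi$ ranges over the support of $X(k)$. The variable $\sigma$ ranges over the views that occur for some $k$.

**Claim 4.2.**
*(a) If $p$ is a $\Gamma$-invariant polynomial of degree at most $2d$, there is a polynomial $g$ of degree at most $2d$ such that $p(\xi)=g(k)$.*

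*(b) If $p$ is $\Gamma_U$-invariant of degree at most $d$, there are polynomials $g_\sigma$ of degree at most $d$ such that $p(\xi)=g_\sigma(k)$ whenever $\xi$ has view $\sigma$.*

**Claim 4.3.** *The probability that $X(k)$ has view $\sigma$ is*
$$\rho_\sigma(k)=c_\sigma\prod_{t=1}^T\Big[(k_t)_{h_t}\,(bk_t-k_{t-1})_{\phi_t}\prod_{I}(bk_t)_{n_I}\Big]\cdot\prod_{i\ge1}(W-N_i)_{o_i}.\tag{3}$$
*Here $I$ ranges over the windows contained in the lane layers of stage $t$. The constant $c_\sigma>0$ and the non-negative integers $h_t,\phi_t,n_I,o_i$ do not depend on $k$, and these integers sum to at most $2d$.*

**Claim 4.4.** *There is a probability distribution $\nu$ on $[M]$ such that every univariate polynomial $g$ of degree at most $d$ satisfies*
$$g(0)^2\le(1-\gamma)^{-2}\sum_{\kappa\in[M]}\nu(\kappa)g(\kappa)^2 .$$

We first derive the theorem from the claims.

*Proof of Theorem 4.1.* Let $q$ be a polynomial of degree at most $2d$ in the link variables. Average it over $\Gamma$ and apply Claim 4.2(a). This shows that $\mathbb E[q(X(k))]$ agrees on $[M]^T$ with a polynomial $P_q(k)$ of degree at most $2d$. Since $M>4d$, a polynomial of degree at most $4d$ is determined by its values on $[M]^T$. In particular, $P_q$ is unique and depends linearly on $q$.

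For $0\le\tau\le T$ and $k\in[M]^\tau$, write $k\mathbf 0$ for $k$ padded with zeros to length $T$. Define
$$\omega(k)=\Big(\frac\theta b\Big)^{\tau}\frac{\nu(k_1)\cdots\nu(k_\tau)}{k_\tau},\qquad\widetilde{\mathbb E}[q]=\sum_{\tau=0}^T\ \sum_{k\in[M]^\tau}\omega(k)\,P_q(k\mathbf 0).$$
The empty sequence has weight 1. We will prove that
$$\widetilde{\mathbb E}[p^2]\ge0\quad\text{whenever }\deg p\le d.\tag{4}$$

This suffices. Suppose that $\mathrm{viol}_{\mathcal C}-\varepsilon$ is a sum of squares of polynomials of degree at most $d$. Substituting the linear forms $z(\xi)$ gives such a sum of squares $q$ in the link variables. By (2), $P_q=k_T-\varepsilon$. Hence
$$0\le\widetilde{\mathbb E}[q]=(\theta/b)^T-\varepsilon\sum_{\tau,k}\omega(k)\le(\theta/b)^T-\varepsilon .$$

*Step 1: Reduction to invariant polynomials.* Let $V$ be the space of formal polynomials of degree at most $d$, with the monomials as an orthonormal basis. The form $(p,p')\mapsto\widetilde{\mathbb E}[pp']$ is $\Gamma$-invariant. So the orthogonal projection $\Pi$ onto the sum of its negative eigenspaces commutes with $\Gamma$.

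If (4) fails, then $p=\Pi\mu\ne0$ for some monomial $\mu$, and $\widetilde{\mathbb E}[p^2]<0$. Let $U$ be the set of at most $2d$ nodes mentioned by $\mu$. The group $\Gamma_U$ fixes $\mu$, and therefore fixes $p$. It is thus enough to prove (4) for $\Gamma_U$-invariant $p$.

For such a $p$, Claims 4.2 and 4.3 give $P_{p^2}=\sum_\sigma\rho_\sigma g_\sigma^2$ on $[M]^T$. Both sides have degree at most $4d$, so this is a polynomial identity. It remains to show, for each $\sigma$, that
$$\sum_{\tau=0}^T\ \sum_{k\in[M]^\tau}\omega(k)\,\rho_\sigma(k\mathbf 0)\,g_\sigma(k\mathbf 0)^2\ge0.\tag{5}$$

*Step 2: Negative terms occur at only one length.* Suppose that $\rho_\sigma(k\mathbf 0)<0$ with $k\in[M]^\tau$. Then $\tau<T$. The only falling factorial in (3) with a negative argument is $(-k_\tau)_{\phi}$, where $\phi=\phi_{\tau+1}$. So $\phi\ge1$.

Every other falling factorial inside the brackets for $t>\tau$ has argument 0. Since $(0)_j=0$ for $j\ge1$, all their subscripts must vanish. Thus $\tau+1$ is the last stage with $\phi_t>0$, and $\tau$ is determined by $\sigma$.

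*Step 3: Charging to the next length.* Fix a sequence $k$ as in Step 2, and extend it by $\kappa\in[M]$. By Step 2, only two parts of (3) change.

First, $(-k_\tau)_\phi$ becomes $(b\kappa-k_\tau)_\phi$, and
$$\frac{(b\kappa-k_\tau)_\phi}{|(-k_\tau)_\phi|}=\prod_{j=0}^{\phi-1}\frac{b\kappa-k_\tau-j}{k_\tau+j}\ \ge\ \frac{b\kappa-k_\tau}{k_\tau}\ \ge\ (1-\gamma)\frac{b\kappa}{k_\tau}.$$
The first inequality holds because $b\ge2M+4d$ makes every factor at least 1. The second uses $k_\tau\le M\le\gamma b$.

Second, in the layers of stage $\tau+1$, the numbers $N_i$ grow from 0 to at most $bM$. This affects at most $2d$ linear factors of the last product in (3). Each is multiplied by at least $1-bM/(W-2d)\ge1-\gamma/(2d)$, so their product is multiplied by at least $1-\gamma$.

We also have $\omega(k,\kappa)=\omega(k)\cdot\theta\nu(\kappa)k_\tau/(b\kappa)$. Together, these estimates give
$$\omega(k,\kappa)\,\rho_\sigma((k,\kappa)\mathbf 0)\ \ge\ (1-\gamma)^{-2}\nu(\kappa)\cdot\omega(k)\,|\rho_\sigma(k\mathbf 0)| .$$
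Apply Claim 4.4 to the polynomial $\kappa\mapsto g_\sigma((k,\kappa)\mathbf 0)$. It shows that the terms of (5) indexed by the extensions $(k,\kappa)$ sum to at least the absolute value of the term indexed by $k$. Distinct sequences $k$ have disjoint sets of extensions, and all remaining terms are non-negative. This proves (5). ∎

*Proof of Claim 4.2.* A *pattern* $H$ is a layered multigraph without isolated nodes. Its edges join consecutive layers and carry port numbers, and some of its nodes may be pinned to elements of $U$. Put
$$\hom_H(\xi)=\sum_\psi\ \prod_{(a,a',j)\in H}\xi_{\psi(a),\psi(a'),j},$$
where $\psi$ ranges over all maps that respect layers and pins.

Up to a scalar, the $\Gamma_U$-orbit sum of a monomial is such a sum, restricted to maps that send the unpinned nodes to distinct nodes outside $U$. Inclusion-exclusion removes this restriction by identifying or pinning nodes, and it adds no edges. So every $\Gamma_U$-invariant polynomial of degree at most $D$ is a linear combination of polynomials $\hom_H$ with at most $D$ edges.

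Now $\hom_H$ is multiplicative over the connected components of $H$, of which there are at most $D$. We evaluate it for a connected $H$ with at most $2d<L$ edges.

- *$H$ is unpinned and avoids the hub layers.* It lies in the lanes of one stage $t$. There $\xi$ consists of $bk_t$ disjoint paths, so $\hom_H(\xi)=bk_t$.
- *$H$ is unpinned and meets hub layer $t$.* It meets no other hub layer. Strictly between the neighbouring hub layers, every active hub of layer $t$ has the same component: one incoming path for each port, and one outgoing path if $t<T$. So $\hom_H(\xi)$ is a constant multiple of $k_t$.
- *$H$ has a pinned node and at most $d$ edges.* Every image of $H$ in $\xi$ is connected and stays within distance $d$ of a node of $U$. It therefore lies in the view, and $\hom_H(\xi)$ depends only on $\sigma$.

The first two cases, with $U=\emptyset$, prove (a). All three together prove (b). ∎

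*Proof of Claim 4.3.* The components of $\xi$ in the windows are of three kinds.

- A window containing hub layer $t$ has $k_t$ components with a hub.
- A window containing hub layer $t-1$ and the layer after it also has $bk_t-k_{t-1}$ paths that start at fresh nodes.
- A window $I$ inside the lanes of stage $t$ has $bk_t$ paths.

Between two components of the same kind in the same window, there is exactly one isomorphism preserving layers and ports. Let $h_t$, $\phi_t$ and $n_I$ count the components of $\sigma$ of these three kinds. Let $o_i$ count the nodes of $U$ in layer $i$ that lie outside $\sigma$. Each component of $\sigma$ meets $U$, so these numbers sum to at most $|U|\le2d$.

Fix $\xi$ and apply a uniformly random $\pi\in\Gamma$. The configuration $\pi\xi$ has view $\sigma$ exactly when both of the following hold:

- $\pi^{-1}$ maps the components of $\sigma$ isomorphically onto distinct components of the same kind;
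- $\pi^{-1}$ maps the other nodes of $U$ to inactive nodes.

On the nodes of $\sigma$ and $U$, the map $\pi^{-1}$ is a uniformly random layer-preserving injection. The total number of such injections does not depend on $k$. The number of successful ones is the product of falling factorials in (3), since the top node contributes a factor 1. As $X(k)$ is $\Gamma$-invariant, the claim follows. ∎

*Proof of Claim 4.4.* Let $K=\max_{[0,M]}|g|$. Markov's inequality for polynomials gives $|g'|\le2d^2K/M\le\gamma K$ on $[0,M]$. Every point of this interval is within distance 1 of $[M]=\{1,\dots,M\}$. Hence
$$|g(0)|\le K\le(1-\gamma)^{-1}\max_{\kappa\in[M]}|g(\kappa)| .$$
By the Hahn-Banach theorem, there is a vector $c\in\mathbb R^M$ with $\|c\|_1\le(1-\gamma)^{-1}$ such that $g(0)=\sum_\kappa c_\kappa g(\kappa)$ for all $g$ of degree at most $d$. Take $\nu(\kappa)=|c_\kappa|/\|c\|_1$ and apply the Cauchy-Schwarz inequality. ∎

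### 4.2 Sharp Thresholds and Pebbling

*Proof of Theorem 1.1.* Take $\gamma=d^{-3}$, and let $T$ be the least integer with $\varepsilon b^T\ge b$. Then $1\le T\le d+1$. The integer $c=\lceil\varepsilon b^T\rceil$ is at most $b^2$ and satisfies
$$\varepsilon\le cb^{-T}\le(1+1/b)\varepsilon .$$
Let $\mathcal C$ be the conjunction of $c$ copies of $\mathrm{FUN}_G$ on disjoint variables. It has size $d^{O(1)}$, and Lemma 3.1 gives both upper bounds.

Suppose that $\deg_{\rm sos}(\mathrm{viol}_{\mathcal C}-\varepsilon')\le d$. Identify the variables of the copies and apply Theorem 4.1. We obtain
$$\varepsilon'\le c(\theta/b)^T\le(1+1/b)(1-d^{-3})^{-4(d+1)}\varepsilon=(1+O(d^{-2}))\varepsilon .$$
This is less than $(1+1/d)\varepsilon$ for large $d$. ∎

*Proof of Theorem 1.2.* Take $\gamma=1/8$. Then $M,b,L=O(d^2)$ and $W=O(d^5)$, so $m=O(Td^{12})$. Since $\theta/b<1/2$, the first assertion follows from Theorem 4.1.

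Now consider a refutation (1). Expand each multiplier into monomials as $p_i=\sum_\mu c_{i\mu}\mu$, and suppose that $\|p_i\|_1=\sum_\mu|c_{i\mu}|\le K$ for all $i$. Adding $K\,\mathrm{viol}$ to both sides of (1) gives
$$K\,\mathrm{viol}-1=\sum_jq_j^2+\sum_i\Big(K-\|p_i\|_1+\sum_\mu|c_{i\mu}|\big(1+\mathrm{sgn}(c_{i\mu})\mu\big)\Big)\overline C_i .\tag{6}$$
Under the degree hypothesis, each $\overline C_i$ and each $(1\pm\mu)\overline C_i$ is a non-negative function of at most $d$ variables. It is therefore the square of a polynomial of degree at most $d$. So $\deg_{\rm sos}(\mathrm{viol}-1/K)\le d$, which forces $K>2^T$. ∎

### 4.3 Lifting to Positive Semidefinite Rank

**Theorem 4.5.** *Let $F:\{0,1\}^m\to\mathbb R$ have degree at most $2d$ and satisfy $F\le\Delta$, where $\Delta>0$. Let $\eta>0$ and $\ell=128m^4$. If $\deg_{\rm sos}(F+\eta)>d$, then*
$$\mathrm{rank}_{\rm psd}(F\circ\mathrm{IND}_\ell)>4^d\eta/\Delta .$$

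In this subsection bits take the values $\pm1$. We write $\chi_\alpha(z)=\prod_{i\in\alpha}z_i$, and $\|\cdot\|$ is the Frobenius norm.

**Claim 4.6.** *Let $\lambda\ge1$ satisfy $\lambda^4\le2\ell+1$, and let $B$ map $(\{\pm1\}^\ell)^m$ to positive semidefinite $r\times r$ matrices. There are $x\in[\ell]^m$ and a positive semidefinite block matrix $C=(C_{\alpha\beta})_{\alpha,\beta\subseteq[m]}$ such that $\|C\|^2\le\mathbb E_y\|B(y)\|^2$ and, for all $z$,*
$$\mathbb E_y[B(y)\mid y_x=z]=\sum_{\alpha,\beta}\lambda^{-|\alpha|-|\beta|}\chi_\alpha(z)\chi_\beta(z)\,C_{\alpha\beta}.$$

*Proof of Theorem 4.5.* Suppose that $F(y_x)=\mathrm{tr}(A_xB_y)$ with positive semidefinite matrices of order $r$. We first rescale, in the spirit of [1]. After restricting to the span of the ranges of the $A_x$, choose a convex combination $\bar A$ of the $A_x$ with maximum determinant. Change basis so that $\bar A=I$. The derivative of $\log\det$ at $I$ in the direction $A_x-I$ is non-positive, so $\mathrm{tr}A_x\le r$. Also $\|B_y\|\le\mathrm{tr}B_y=\mathrm{tr}(\bar AB_y)\le\Delta$.

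Apply Claim 4.6 with $\lambda=4m$. This gives $x$ and $C$ with $\|C\|\le\Delta$. Let $E_\alpha$ embed $\mathbb R^r$ as block $\alpha$, and put
$$\Phi_\alpha=\lambda^{-|\alpha|}C^{1/2}E_\alpha A_x^{1/2},\qquad \Phi(z)=\sum_\alpha\Phi_\alpha\chi_\alpha(z).$$
Then
$$F(z)=\mathrm{tr}\big(A_x\,\mathbb E[B_y\mid y_x=z]\big)=\|\Phi(z)\|^2\qquad\text{and}\qquad\|\Phi_\alpha\|\le\lambda^{-|\alpha|}\sqrt{r\Delta}.$$
There are at most $m^j$ sets of size $j$, so
$$\sum_\alpha\|\Phi_\alpha\|\le\tfrac43\sqrt{r\Delta},\qquad\sum_{|\alpha|>d}\|\Phi_\alpha\|\le\tfrac13\,4^{-d}\sqrt{r\Delta}.$$

Split $\Phi=\Phi_{\le d}+\Phi_{>d}$ by degree. The remainder
$$F-\|\Phi_{\le d}\|^2=\langle\Phi_{>d},\Phi+\Phi_{\le d}\rangle$$
has degree at most $2d$, as its left side shows. By its right side, the absolute values of its Fourier coefficients sum to at most $4^{-d}r\Delta$.

Suppose that $4^{-d}r\Delta\le\eta$. Then the remainder plus $\eta$ is a non-negative combination of functions $1\pm\chi_\alpha$ with $|\alpha|\le2d$. Each of these equals $(\chi_\beta\pm\chi_{\beta'})^2/2$, for a partition of $\alpha$ into sets $\beta,\beta'$ of size at most $d$. Hence $\deg_{\rm sos}(F+\eta)\le d$, a contradiction. ∎

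*Proof of Claim 4.6.* First let $m=1$. For $a\in[\ell]$, let $Y_+$ and $Y_-$ be the positive semidefinite square roots of $\mathbb E[B\mid y_a=1]$ and $\mathbb E[B\mid y_a=-1]$. Write $Y_\pm=P\pm Q$. Then
$$\bar B:=\mathbb E B=P^2+Q^2,\qquad D_a:=\mathbb E[y_aB]=PQ+QP .$$
The positive semidefinite matrix
$$C^a=\begin{pmatrix}P\\\lambda Q\end{pmatrix}\begin{pmatrix}P&\lambda Q\end{pmatrix}$$
satisfies the required identity for $x=a$, since the right side of that identity is $(P+zQ)^2$.

We now bound its norm. Both $Y_+$ and $QY_-Q$ are positive semidefinite, so
$$0\le\mathrm{tr}(Y_+QY_-Q)=\mathrm{tr}(PQPQ)-\mathrm{tr}\,Q^4 .$$
It follows that
$$\|D_a\|^2=2\,\mathrm{tr}(P^2Q^2)+2\,\mathrm{tr}(PQPQ)\ge2\,\mathrm{tr}(\bar BQ^2)\ge2\,\mathrm{tr}\,Q^4 .$$
Using $\|ZZ^\top\|=\|Z^\top Z\|$, we obtain
$$\|C^a\|^2=\|\bar B+(\lambda^2-1)Q^2\|^2\le\|\bar B\|^2+\frac{\lambda^4-1}{2}\|D_a\|^2\le\|\bar B\|^2+\ell\,\|D_a\|^2 .$$
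Averaging over $a$ and applying Parseval's identity gives
$$\mathbb E_a\|C^a\|^2\le\|\bar B\|^2+\sum_a\|D_a\|^2\le\mathbb E_y\|B(y)\|^2.\tag{7}$$

For $m>1$, apply this construction to the first block of $y$, separately for each value $y'$ of the other blocks. By (7), some $a$ satisfies $\mathbb E_{y'}\|C^a(y')\|^2\le\mathbb E_y\|B(y)\|^2$. Set $x_1=a$, and apply the induction hypothesis to the function $C^a$, whose values have order $2r$. The two identities compose by linearity. ∎

### 4.4 Separations from Monotone Circuits and Resolution

Let $G$ be the DAG of Theorem 1.2 with $T=d+1$. It has $m=d^{O(1)}$ edges. Apply Theorem 4.5 with $\eta=2^{-d-1}$ and $\Delta=m+1$. For $\ell=128m^4$, this gives
$$\mathrm{rank}_{\rm psd}\big((\mathrm{viol}_{\mathrm{PEB}_G}-\varepsilon)\circ\mathrm{IND}_\ell\big)>\frac{2^{d-1}}{m+1}\qquad\text{for all }\varepsilon\ge2^{-d}.\tag{8}$$

*Proof of Theorem 1.5.* We use the standard embedding [4, 22]. Let $n\ge m\ell+2$, and identify the pairs $(e,a)$, for edges $e$ and $a\in[\ell]$, with distinct points other than $1$ and $n$.

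Given a row $x$, write $\hat e=(e,x_e)$. For each edge $e$ with successors $e',e''$, take the triple $(\hat e',\hat e'',\hat e)$. If $e$ has one successor, repeat it, and if it has none, use $(1,1,\hat e)$. Also take $(\hat e_0,\hat e_0,n)$. These triples generate $n$.

Given a column $y$, let $Z=\{1\}\cup\{(e,a):y_{e,a}=0\}$. Take all triples except those $(i,j,k)$ with $i,j\in Z$ and $k\notin Z$. These triples do not generate $n$.

The triples taken for $x$ but not for $y$ correspond bijectively to the clauses falsified by $y_x$. So (8) also bounds $\mathrm{rank}_{\rm psd}(S^+_{\mathrm{GEN}_n}-\varepsilon)$. Since $m\ell=d^{O(1)}$, we may take $d=n^{\Omega(1)}$. ∎

*Proof of Theorem 1.4.* Take $\mathcal C$ from Theorem 1.1, and let $\ell$ be as in Theorem 4.5 for this formula. We use a form of the unsatisfiability certificate of [11]. The function $f$ has an input bit $(C,\mathbf a)$ for each clause $C$ and each choice $\mathbf a$ of pointers in $[\ell]$ for the variables of $C$.

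- A row $x$ gives a 1-input, in which $(C,\mathbf a)$ is set when $x$ agrees with $\mathbf a$.
- A column $y$ gives a 0-input, in which $(C,\mathbf a)$ is set when the bits of $y$ selected by $\mathbf a$ satisfy $C$.

All other inputs are undefined. Up to repeated rows and columns, $S^+_f=\mathrm{viol}_{\mathcal C}\circ\mathrm{IND}_\ell$. All entries are positive, so $f$ is well defined and monotone.

A conjunction of degree at most 3 lifts to a sum of at most $\ell^3$ non-negative rank-one matrices. Hence $\mathrm{rank}^+(S_f^+-\varepsilon)\le d^{O(1)}$. For $\varepsilon'\ge(1+2/d)\varepsilon$, apply Theorem 4.5 with $F=\mathrm{viol}_{\mathcal C}-\varepsilon'$ and $\eta=\varepsilon/d$. The psd rank is at least $4^d\varepsilon/d^{O(1)}\ge2^{d/2}$.

For the circuit, fix one copy of the pebbling formula inside $\mathcal C$, and let $C_e$ be the clause of the edge $e$. Define gates
$$g_{e,a}=\bigvee_{\mathbf a:\ \mathbf a_e=a}\Big((C_e,\mathbf a)\wedge\bigwedge_{e'\text{ a successor of }e}g_{e',\mathbf a_{e'}}\Big),$$
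and output $\bigvee_a\big((z_{e_0},a)\wedge g_{e_0,a}\big)$. On the input of a row $x$, every $g_{e,x_e}$ is 1, so the circuit accepts. On the input of a column $y$, induction shows that $g_{e,a}=1$ implies $y_{e,a}=0$, so the circuit rejects. ∎

*Proof of Theorem 1.3.* We encode the pattern matrix in (8) as a CNF $\mathcal C^*$. It has variables $y_{e,a}$, selectors $u_{e,a}$ and auxiliary variables $v_{e,a}$. Its clauses are of two kinds.

- The *chain clauses* are $\neg v_{e,a-1}\vee u_{e,a}\vee v_{e,a}$ for $a\in[\ell]$, with constants $v_{e,0}=1$ and $v_{e,\ell}=0$.
- For each clause $C$ of $\mathrm{PEB}_G$ and each choice $\mathbf a$ of pointers for its variables, there is a *lifted clause*. It replaces each $z_e$ in $C$ by $y_{e,\mathbf a_e}$ and adds the literals $\neg u_{e,\mathbf a_e}$.

This is a 6-CNF of size $d^{O(1)}$.

Resolution derives all the clauses $\neg u_{e,a}\vee\neg y_{e,a}$ in reverse topological order. Start from the lifted clauses of $e$, and remove the $y$-literals of its successors using the clauses already derived. Then remove their selectors, one successor at a time. This is possible because the chain clauses derive $D$ from the clauses $D\vee\neg u_{e',a'}$, $a'\in[\ell]$, in $O(\ell)$ steps with constant additional width. The same procedure applied to the lifts of the clause $z_{e_0}$ yields the empty clause. The refutation has size $d^{O(1)}$ and constant width.

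Now take a refutation (1) of $\mathcal C^*$ with parameters $s$ and $R$. Put $K=sR$. We may assume that $K\le2^d$. Substitute $u_{e,a}=[x_e=a]$ and $v_{e,a}=[x_e>a]$. This satisfies the chain clauses, and turns $\mathrm{viol}_{\mathcal C^*}$ into $\mathrm{viol}_{\mathrm{PEB}_G}\circ\mathrm{IND}_\ell$. Each monomial $\mu$ becomes a product $a_\mu(x)b_\mu(y)$ with $|a_\mu|,|b_\mu|\le1$. Each $\overline C_i$ becomes a non-negative matrix of rank at most one.

We bound the psd rank of the right side of (6). The sum of squares is a positive semidefinite quadratic form $H$ in at most $s$ monomials. It equals $\mathrm{tr}(A_xB_y)$ for
$$A_x=\mathrm{diag}(a(x))\,H\,\mathrm{diag}(a(x)),\qquad B_y=b(y)b(y)^\top,$$
so it has psd rank at most $s$. Each $(1\pm\mu)\overline C_i$ has non-negative rank at most 2, because
$$1\pm a_\mu b_\mu=\tfrac12(1+a_\mu)(1\pm b_\mu)+\tfrac12(1-a_\mu)(1\mp b_\mu).$$
Thus $(\mathrm{viol}_{\mathrm{PEB}_G}-1/K)\circ\mathrm{IND}_\ell$ has psd rank at most $3s+d^{O(1)}$. Comparing with (8) gives $s\ge2^{d/2}$ for large $d$. ∎

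## References

[1] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 2015.

[2] S. Dantchev, B. Martin, and M. Rhodes. Tight rank lower bounds for the Sherali-Adams proof system. *Theor. Comput. Sci.*, 2009.

[3] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 2015.

[4] N. Fleming, M. Göös, S. Grosser, and R. Robere. On semi-algebraic proofs and algorithms. In *ITCS*, 2022.

[5] K. Gatermann and P. Parrilo. Symmetry groups, semidefinite programs, and sums of squares. *J. Pure Appl. Algebra*, 2004.

[6] M. Göös, A. Hollender, S. Jain, G. Maystre, W. Pires, R. Robere, and R. Tao. Separations in proof complexity and TFNP. *J. ACM*, 2024.

[7] J. Gouveia, P. Parrilo, and R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.

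[8] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complex.*, 2001.

[9] T. Hakoniemi. Monomial size vs. bit-complexity in Sums-of-Squares and Polynomial Calculus. In *LICS*, 2021.

[10] P. Hrubeš. On ε-sensitive monotone computations. *Comput. Complex.*, 2020.

[11] P. Hrubeš and P. Pudlák. Random formulas, monotone circuits, and interpolation. In *FOCS*, 2017.

[12] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[13] P. K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *STOC*, 2017.

[14] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, 2015.

[15] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complex.*, 1994.

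[16] R. O'Donnell. SOS is not obviously automatizable, even approximately. In *ITCS*, 2017.

[17] F. Part. Nonnegative rank bounds for the Algebraic Monotone Calculus. arXiv:2611.01055, 2026.

[18] A. Potechin. Sum of squares lower bounds from symmetry and a good story. In *ITCS*, 2019.

[19] A. Potechin. Sum of squares bounds for the ordering principle. In *CCC*, 2020.

[20] P. Raghavendra and B. Weitz. On the bit complexity of sum-of-squares proofs. In *ICALP*, 2017.

[21] A. Raymond, J. Saunderson, M. Singh, and R. Thomas. Symmetric sums of squares over k-subset hypercubes. *Math. Program.*, 2018.

[22] R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 1999.

[23] K. Sheshadri. Exponential lower bounds for DAG-like Lovász-Schrijver proofs with squares. arXiv:2607.23471, 2026.

[24] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
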